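# The Hermite Collocation Method for Sampling from SDEs with Lipschitz Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling the solution of a stochastic differential equation (SDE) is a basic task in statistics and scientific computing. We consider $dX=b(X)\,dt+\sigma(X)\,dB$ in $\mathbb R^d$, driven by $m$ Brownian motions, and assume only that $b$ and $\sigma$ are bounded and Lipschitz. The best known algorithm for this class is the Euler–Maruyama method, which uses $O(1/\epsilon^2)$ coefficient evaluations to reach error $\epsilon$ in 2-Wasserstein distance. For every $\delta\in(0,1]$, we give an explicit derivative-free method that uses $C_\delta\, m^{O(1/\delta)}(\sqrt d/\epsilon)^{1+\delta}$ evaluations. We also show that every algorithm needs $\Omega(\min(\sqrt d/\epsilon,1/\epsilon^2))$ evaluations when $m\ge3$ and $d\ge5$. For each fixed $m\geq 3$, this determines the complexity up to a subpolynomial factor.

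The analysis rests on a comparison theorem for Markov chains. Small, conditionally centered noise can be replaced by independent Gaussian noise with the same average covariance. Up to a dimension factor and lower-order terms, the total cost is the size of a single noise increment. No ellipticity is needed.

## 1 Introduction

This paper concerns the cost of sampling the endpoint $X_1$ of
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x_0\in\mathbb R^d, \tag{1}$$
where $B$ is an $m$-dimensional Brownian motion. An algorithm may query $b$ and $\sigma$ at points of its choice, and must output a random $Y$ with $W_2(Y,X_1)\le\epsilon$. We work under the assumption of Itô's existence theorem, that the coefficients are Lipschitz.

Shen and Lee [17] showed that Lipschitz continuity alone allows a large gain over the Euler method for the underdamped Langevin diffusion. They proposed their randomized midpoint method as a framework for simulating SDEs in general. Their diffusion has constant $\sigma$, so only the drift has to be discretized.

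When $\sigma$ depends on the state, the noise is the main source of error. To our knowledge, no algorithm has improved on the $O(1/\epsilon^2)$ cost of Maruyama's 1955 scheme [15] for the full Lipschitz class. Faster methods need more derivatives of $\sigma$, nondegeneracy, or both. We show that a nearly quadratic speedup is possible without either assumption, and that no larger one is (Table 1).

| Algorithm | Additional assumptions | # Queries |
|---|---|---|
| Euler–Maruyama [15] | none | $O(1/\epsilon^2)$ |
| Euler–Maruyama [1] | two derivatives, uniform ellipticity | $\tilde O(1/\epsilon)$ |
| Milstein with Gaussian areas [9] | smoothness, bracket nondegeneracy | $O(1/\epsilon)$ |
| Log-ODE with Gaussian areas [11] | $\gamma>2$ derivatives | $O(\epsilon^{-\gamma/(\gamma-2)-\delta})$ |
| Hermite collocation (this paper) | none | $C_\delta m^{O(1/\delta)}(\sqrt d/\epsilon)^{1+\delta}$ |
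| Lower bound (this paper) | $m\ge3,\ d\ge5$ | $\Omega(\min(\sqrt d/\epsilon,1/\epsilon^2))$ |

*Table 1: Cost of $W_2$ error $\epsilon$. Rows 2–4 suppress the dimension, and rows 3–4 count steps that also use derivatives.*

### 1.1 Contributions

As in [17], we start from two iterations of the integral form of the equation. Over a step of length $h$, the hard term is
$$\int_0^h\sigma\big(x+\sigma(x)B_s\big)\,dB_s .$$
Evaluating the integrand at a random time leaves a centered error of size $h$. Over $1/h$ steps these errors add up to $\sqrt h$, which is no better than the Euler method. Our method also makes local errors of size $h$, but they barely change the law of the output.

1. We design a quadrature for stochastic integrals that satisfies a discrete Itô isometry and reproduces the low-degree Hermite coefficients of the integral.
2. We prove a comparison theorem which shows that conditional means and average covariances are all that must be matched.
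3. We prove a lower bound that matches the resulting exponents of both $d$ and $\epsilon$.

These results concern exponents. The constants are large, and we have not optimized the dependence on $m$.

### 1.2 Paper Organization

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 presents the algorithm and the theorems. The proofs are in the appendices: A, the quadrature; B, general estimates for Markov chains; C, the comparison theorem; D, the local discretization error; E, the main result; F, the lower bound.

## 2 Background

### 2.1 Discretizing Additive Noise

The randomized midpoint method [17] is optimal for approximating a prescribed path of the underdamped Langevin diffusion [6]. Approximating its law is easier. Srinivasan and Nagaraj [18] and Chen, Chewi, Lu and Zhang [7] obtain better rates by using the diffusion's own Gaussian noise to hide centered errors. For us $\sigma$ may be degenerate, and the errors may point in directions that carry no noise.

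### 2.2 Discretizing State-Dependent Noise

Schemes that use only the increments of the driving Brownian motion have strong order at most $1/2$ in general [8]. Even in $W_2$, the Euler method has order exactly $1/2$ for a linear SDE in the plane [11, Example 1.7]. Davie [9] and Flint and Lyons [11] replace Lévy areas by variables with the same covariance and then build a coupling. This is the closest earlier idea. The result of [11] allows degenerate noise, but beats order $1/2$ only when $\sigma$ has more than four derivatives. Cubature methods [14] also need smooth coefficients. Exact simulation with bounded expected work is possible for other coefficient classes [5]. Our lower bound excludes it for the Lipschitz class.

Our analysis uses Markovian projection [12, 19], which Alfonsi, Jourdain and Kohatsu-Higa [1] applied to the Euler method in the elliptic case. The comparison theorem is a state-dependent relative of the $W_2$ central limit theorems in [20, 10]. Lemma 7 is a discrete form of the Bakry–Émery gradient estimate. The lower bound uses the classical device of hidden bumps.

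## 3 Notations and Definitions

We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_{op}$ and $\|\cdot\|_*$ for the operator and nuclear norms. For a random $Z$, $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. The letters $C,c$ denote positive absolute constants. The algorithm has an integer parameter $q$, and $u\lesssim v$ means $u\le C_q m^{Cq}v$, where $C_q$ depends only on $q$.

### 3.1 Assumptions on $b$ and $\sigma$

We assume that $b:\mathbb R^d\to\mathbb R^d$ and $\sigma:\mathbb R^d\to\mathbb R^{d\times m}$ satisfy
$$|b(x)|,\ |\sigma(x)|\le1,\qquad |b(x)-b(y)|,\ |\sigma(x)-\sigma(y)|\le|x-y|. \tag{2}$$
A query at $x$ returns $(b(x),\sigma(x))$. Section 4.4 removes the boundedness assumption.

### 3.2 Wasserstein Distance and Regular Chains

The distance $W_p(X,Y)$ is the infimum of $\|X-Y\|_p$ over couplings of the two laws.

Fix $0<\tau\le1/2$. A *chain* is a sequence $X_{k+1}=X_k+\Delta_k(X_k)$, $0\le k<n$, with $n\le3/\tau$. Its *increments* $\Delta_k$ are random functions, independent of each other and of $X_0$. The *distance* between two chains is the $W_2$ distance between their final states.

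Bias and variance accumulate at different rates, so we measure random vectors in the norm
$$[Z]_\tau=\big(\tau^{-1}\mathbb E|Z|^2+\tau^{-2}|\mathbb EZ|^2\big)^{1/2}.$$
A random function $\Delta$ is *regular* if $[\Delta(x)]_\tau\le K$ and $[\Delta(x)-\Delta(y)]_\tau\le K|x-y|$ for all $x,y$. Constants in statements about regular functions may depend on $K$. In every application, $K$ is absolute.

## 4 Algorithms and Results

### 4.1 Hermite Collocation Method

Define the polynomials $H_\alpha$, $\alpha\in\mathbb N^m$, by
$$e^{u\cdot z-s|u|^2/2}=\sum_\alpha \frac{u^\alpha}{\sqrt{\alpha!}}H_\alpha(s,z).$$
Each $H_\alpha(t,B_t)$ is a martingale. For fixed $t$, the variables $t^{-|\alpha|/2}H_\alpha(t,B_t)$ form an orthonormal basis of the square-integrable functions of $B_t$.

Let $\nu$ be the law of $(s,B_s)$ with $s$ uniform on $[0,1]$. Fix nodes $(s_i,z_i)\in[0,1]\times\mathbb R^m$ and weights $\lambda_i>0$, $1\le i\le Q$, that integrate all polynomials of degree at most $2q+2$ exactly against $\nu$. We can take $Q\le(m+2)^{2q+2}$ (Appendix A).

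Let $\Psi$ be the matrix whose columns are $(\sqrt{\lambda_i}\,\nabla_z H_\alpha(s_i,z_i))_{i\le Q}\in\mathbb R^{Qm}$, for $1\le|\alpha|\le q$. Let $H(\xi)=(H_\alpha(1,\xi))_{1\le|\alpha|\le q}$. None of these objects depends on the SDE.

> **Algorithm 1: Hermite Collocation Method**
>
> Set $h=1/N$ and $Y_0=x_0$. For $k=0,\dots,N-1$:
>
> 1. Draw independent standard Gaussians $\xi\in\mathbb R^m$ and $G\in\mathbb R^{Qm}$.
> 2. Set $\zeta=(\zeta_1,\dots,\zeta_Q)=\Psi H(\xi)+(I-\Psi\Psi^T)G$.
> 3. Set $x_i=Y_k+\sqrt h\,\sigma(Y_k)z_i$ for $i\le Q$.
> 4. Set $Y_{k+1}=Y_k+\sum_i h\lambda_i\,b(x_i)+\sum_i\sqrt{h\lambda_i}\,\sigma(x_i)\zeta_i$.
>
> Return $Y_N$.

Each step makes $Q+1$ queries. The vectors $\zeta_i$ act as a discrete white noise on the nodes.

**Lemma 1.** *We have $\mathbb E\zeta=0$, $\mathbb E\zeta\zeta^T=I$, $\sum_i\sqrt{\lambda_i}\zeta_i=\xi$, and $\|\zeta\|_p\le p^{q/2}\sqrt{Qm}$ for $p\ge2$. If $P$ is a linear combination of the $H_\alpha$ with $|\alpha|\le q$, then*
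$$\mathbb E[\zeta_i\,P(1,\xi)]=\sqrt{\lambda_i}\,\nabla_zP(s_i,z_i).$$

### 4.2 Error of the Method

Consider a chain with increments
$$\Delta_k(x)=M_k(x,w_k)+R_k(x,w_k,U_k),$$
where $w_k$ is a random vector and $U_k$ is independent of it. We think of $M_k$ as the main motion and of $R_k$ as a small noise, whose law may depend on the main motion.

**Theorem 2 (Comparison).** *Let $\Lambda\ge1$, $\tau\le\eta\le1/\Lambda$ and $\Lambda^4\tau\le c$. Suppose that for every $k$:*

* *$M_k$ and $R_k$ are regular, and $\mathbb E[R_k(x)\mid w_k]=0$;*
* *surely, $|R_k|\le\eta$, and $M_k$ and $R_k$ are $\Lambda\sqrt\tau$-Lipschitz in $x$.*

*Let $\Sigma_k(x)=\mathbb E R_k(x)R_k(x)^T$, and let $G_k$ be independent standard Gaussians. Then the chains started at $x_0$ with increments $M_k+R_k$ and $M_k+\Sigma_k^{1/2}G_k$ are at distance at most*
$$C\Lambda^2\eta\sqrt d\,\log^{3/2}(1/\tau).$$

A direct coupling would give only $\eta/\sqrt\tau$. The gain comes from two estimates. First, the current state reveals little about the latest step, because the total entropy production is $O(d\log(1/\tau))$. Second, the gradient of the expected final value of a test function has bounded quadratic variation along the chain.

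We apply Theorem 2 to compare the step sizes $h$ and $h/2$. We group the steps into windows of $L\approx h^{-4/q}$ steps, and halve one step in each window at a time. The variable $w_k$ is the total Brownian increment of a window.

The Brownian motion before the halved step randomizes the nodes, as the random midpoint does in [17]. This makes the quadrature accurate for rough coefficients. The Brownian motion after that step damps the high-degree Hermite coefficients, which the algorithm ignores. After $L$ passes, every step has been halved.

**Theorem 3 (Main Result).** *Assume (2) and let $q\ge72$. For every $N\geq1$, Algorithm 1 satisfies*
$$W_2(Y_N,X_1)\le C_q\,m^{Cq}\,\sqrt d\;N^{-(1-36/q)}.$$
*In particular, for $\delta,\epsilon\in(0,1]$, the choice $q=\lceil72/\delta\rceil$ gives $W_2(Y_N,X_1)\le\epsilon$ with $C_\delta m^{O(1/\delta)}(\sqrt d/\epsilon)^{1+\delta}$ queries.*

### 4.3 A Matching Lower Bound

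**Theorem 4.** *Let $m\ge3$, $d\ge5$ and $n\ge1$. For every randomized adaptive algorithm that makes at most $n$ queries in expectation, there is an SDE satisfying (2), with $b=0$, on which its output $Y$ satisfies*
$$W_2(Y,X_1)\ge W_1(Y,X_1)\ge c\min\big(\sqrt d/n,\ 1/\sqrt n\big).$$

Under (2), the Euler–Maruyama error is at most $C\sqrt h$ in every dimension. So for fixed $m\ge3$, uniformly in $d\ge5$, the query complexity as $\epsilon\to0$ is
$$\min\big(\sqrt d/\epsilon,\ 1/\epsilon^2\big)^{1+o(1)}.$$

### 4.4 More General Equations

The query bound in Theorem 3 also holds if $b,\sigma$ are 1-Lipschitz and only $|b(x_0)|,|\sigma(x_0)|\le1$.

To see this, compose the coefficients with the projection onto the ball of radius $\rho-1$ around $x_0$, where $\rho\geq2$. The new solution agrees with $X$ until $X$ leaves the ball. Both processes have bounded moments of every order, so $X_1$ changes by at most $C_p\rho^{-p}$ in $L^2$, for every $p$. After the state is divided by $\rho$, the new SDE satisfies (2). Take $p=\lceil1/\delta\rceil$ and $\rho=C_\delta\epsilon^{-\delta}$, apply Theorem 3 with accuracy $\epsilon/(2\rho)$, and rescale $\delta$.

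## Appendix A: The Quadrature

Write $\nu$ as the law of $(s,\sqrt s\,G)$ with $G$ standard Gaussian. The product of $(q+2)$-point Gauss rules in $s$ and in each coordinate of $G$ is exact to degree $2q+2$. Carathéodory's theorem reduces it to at most $\binom{m+2q+3}{2q+2}\le(m+2)^{2q+2}$ nodes, as in Tchakaloff's theorem [4]. Exactness gives $\sum_i\lambda_i=1$ and $\sum_i\lambda_i|z_i|^2=m/2$.

*Proof of Lemma 1.* For $\alpha\ne0$, we have $H_\alpha(1,B_1)=\int_0^1\nabla H_\alpha(s,B_s)\cdot dB_s$. By the Itô isometry, the fields $\nabla H_\alpha$ are orthonormal in $L^2(\nu)$. The quadrature is exact on their products, so $\Psi^T\Psi=I$.

The vector $H(\xi)$ is centered with identity covariance. Hence $\mathbb E\zeta=0$, $\mathbb E\zeta\zeta^T=I$ and $\mathbb E\zeta H(\xi)^T=\Psi$. The last identity gives the formula for $P$. The coordinates with $|\alpha|=1$ of the identity $\Psi^T\zeta=H(\xi)$ give $\sum_i\sqrt{\lambda_i}\zeta_i=\xi$. Finally, $\zeta$ is a polynomial of degree $q$ in Gaussians, so the moment bound follows from hypercontractivity [13]. ∎

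## Appendix B: Properties of Regular Chains

### B.1 Known Facts

**(F1)** [3] For square-integrable $\mathbb R^d$-valued functions $u,v$ on any measure space,
$$\Big|\Big(\int uu^T\Big)^{1/2}-\Big(\int vv^T\Big)^{1/2}\Big|^2\le2\int|u-v|^2.$$

**(F2)** [16] For positive semidefinite matrices, $|\Sigma^{1/2}-\Sigma'^{1/2}|^2\le\|\Sigma-\Sigma'\|_*$.

**(F3)** [19, Theorem 2.5] Let $(\mu_s)_{s\in[0,1]}$ be a weakly continuous curve of probability measures. Let $a_s(y)$ be Borel and positive semidefinite, with $\iint\operatorname{tr}a_s\,d\mu_s\,ds<\infty$. Suppose that $\frac d{ds}\int\psi\,d\mu_s=\frac12\int\operatorname{tr}(a_s\nabla^2\psi)\,d\mu_s$ for all $\psi\in C_c^2$. Then $dZ_s=a_s(Z_s)^{1/2}dB_s$ has a weak solution with $Z_s\sim\mu_s$ for all $s$.

**(F4)** [2, Theorem 8.3.1, with the Riesz representation theorem] Let $(\mu_\theta)_{\theta\in[0,1]}$ be a weakly continuous curve of probability measures with finite second moments. Suppose that for all $f\in C_c^\infty$ the map $\theta\mapsto\int f\,d\mu_\theta$ is $C^1$, and that $|\frac d{d\theta}\int f\,d\mu_\theta|\le v(\theta)\|\nabla f\|_{L^2(\mu_\theta)}$. Then $W_2(\mu_0,\mu_1)\le\int_0^1v$.

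### B.2 Stability, Entropy and Gradients

In this subsection, $X$ is a chain with regular increments $\Delta_k$.

**Lemma 5.** *We have $\mathbb E|X_n-X_0|^2\le C$. If $Y$ is a chain with increments $\Delta_k+e_k$, and $\varepsilon_k(y)=[e_k(y)]_\tau$, then*
$$\mathbb E|X_n-Y_n|^2\le C\,\mathbb E|X_0-Y_0|^2+C\tau\sum_k\mathbb E\,\varepsilon_k(Y_k)^2.$$

*Proof.* For a fixed vector $v$ and a random $Z$, we have $\mathbb E|v+Z|^2\le(1+\tau)|v|^2+\tau[Z]_\tau^2$. Apply this conditionally on the past with $v=X_k-Y_k$, where $[Z]_\tau\le K|v|+\varepsilon_k(Y_k)$, and iterate. For the first claim, take $v=X_k-X_0$ and $[Z]_\tau\le K$. ∎

For the next two lemmas, assume also that each $\Delta_k$ is $C^1$ with $\|D\Delta_k\|_{op}\le1/2$. Regularity gives
$$\|\mathbb E D\Delta_k(x)\|_{op}\le K\tau,\qquad\mathbb E|D\Delta_k(x)v|^2\le K^2\tau|v|^2. \tag{3}$$

**Lemma 6.** *Let $X_0\sim N(x_0,\tau^2I)$. Let $\omega_k$ be the randomness of step $k$, and let $I_k=I(\omega_k;X_{k+1})$ be the mutual information. Then every $X_k$ has a positive density, and $\sum_kI_k\le Cd\log(1/\tau)$.*

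*Proof.* Given $\omega_k$, the step is a diffeomorphism, so densities stay positive. If $\|A\|_{op}\le1/2$, then $\log\det(I+A)\ge\operatorname{tr}A-|A|^2$. Writing $\mathcal H$ for differential entropy, (3) gives
$$\mathcal H(X_{k+1})-I_k=\mathcal H(X_k)+\mathbb E\log\det(I+D\Delta_k(X_k))\ge\mathcal H(X_k)-Cd\tau.$$
Sum over $k$. The second moment bound in Lemma 5 gives $\mathcal H(X_n)\le Cd$, and $\mathcal H(X_0)\ge d\log\tau$. ∎

**Lemma 7.** *For $f\in C_c^\infty$, let $f_k(x)=\mathbb E[f(X_n)\mid X_k=x]$, $V_k=\nabla f_k(X_k)$ and $J_k=\mathbb E|V_{k+1}-V_k|^2$. Then*
$$\max_k\mathbb E|V_k|^2+\sum_kJ_k\le C\,\mathbb E|\nabla f(X_n)|^2.$$

*Proof.* The chain rule gives $V_k=\mathbb E[(I+D\Delta_k(X_k))^TV_{k+1}\mid X_k]$. Write $V_{k+1}=\bar V+Z_k$ with $\bar V=\mathbb E[V_{k+1}\mid X_k]$. Testing against unit vectors and using (3), we get
$$\|V_k-\bar V\|_2\le K\tau\|\bar V\|_2+K\sqrt\tau\|Z_k\|_2.$$
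By the Cauchy–Schwarz inequality,
$$\|V_k\|_2^2\le(1+C\tau)\big(\|\bar V\|_2^2+\tfrac12\|Z_k\|_2^2\big)=(1+C\tau)\big(\|V_{k+1}\|_2^2-\tfrac12\|Z_k\|_2^2\big).$$
Iterating bounds both $\max_k\|V_k\|_2^2$ and $\sum_k\|Z_k\|_2^2$ by $C\|V_n\|_2^2$. The first display also gives $J_k\le C\|Z_k\|_2^2+C\tau^2\|V_{k+1}\|_2^2$. ∎

## Appendix C: Proof of Theorem 2

Put $\ell=\Lambda\sqrt\tau$. By the choice of $c$, we may assume that $\ell$ is below any prescribed constant and that $\ell^2\le\sqrt\tau$.

### C.1 Representing One Step by Gaussian Noise

**Lemma 8.** *Let $X,U,\beta$ be independent. Suppose $X$ has a positive density $p$, and $\beta\in[0,2]$ has $\mathbb E\beta^2=1$. Let $S(x)=S(x,U)$ be centered, $C^1$ and $2\ell$-Lipschitz in $x$, with $|S|\le\eta$. Put $\Sigma(x)=\mathbb ES(x)S(x)^T$, and let $p_{t,U}$ be the density of $X+tS(X,U)$ given $U$. For any density $p^*$, put*
$$\mathcal K=\mathrm{KL}(p\|p^*)+\mathbb E\,\mathrm{KL}(p_{\beta,U}\|p^*)+\int_0^2\mathbb E\,\mathrm{KL}(p_{t,U}\|p^*)\,dt.$$
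*Then $X+\beta S(X)$ has the same law as $X+\Sigma(X)^{1/2}G+e$, for some standard Gaussian $G$ independent of $X$ and some $e$ with*
$$\mathbb E[e\mid X]=0,\qquad\mathbb E|e|^2\le C\eta^2(\mathcal K+\ell^2).$$

*Proof.* The function $\kappa(t)=2\mathbb E(\beta-t)_+$ is a probability density on $[0,2]$, bounded by 2. Let $S_t=S\circ(\mathrm{id}+tS)^{-1}$, so that $|S_t-S|\le4\ell\eta$. Since $S$ is centered, Taylor's formula gives
$$\mathbb E\psi(X+\beta S(X))-\mathbb E\psi(X)=\tfrac12\int\operatorname{tr}(A\nabla^2\psi)\,dy,\qquad A=\int_0^2\kappa(t)\,\mathbb E\big[S_tS_t^T\,p_{t,U}\big]\,dt.$$

Set $\bar p_s=(1-s)p+s\,\mathbb Ep_{\beta,U}$ and $a_s=A/\bar p_s$. Since $\int\operatorname{tr}A\le\eta^2$, (F3) gives a process $dZ_s=a_s(Z_s)^{1/2}dB_s$ with marginals $\bar p_s$ and $\mathbb E|Z_s-Z_0|^2\le\eta^2$. Take
$$X=Z_0,\qquad G=B_1,\qquad e=\int_0^1\big(a_s(Z_s)^{1/2}-\Sigma(Z_0)^{1/2}\big)\,dB_s.$$

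By (F1), $\Sigma^{1/2}$ is $C\ell$-Lipschitz. Thus $\mathbb E|\Sigma(Z_s)^{1/2}-\Sigma(Z_0)^{1/2}|^2\le C\ell^2\eta^2$. Applying (F1) at each point $y$ gives
$$\begin{aligned}
\mathbb E\big|a_s(Z_s)^{1/2}-\Sigma(Z_s)^{1/2}\big|^2&=\int\big|A^{1/2}-(\bar p_s\Sigma)^{1/2}\big|^2dy\\
&\le2\int_0^2\kappa(t)\,\mathbb E\int\big|S_t\sqrt{p_{t,U}}-S\sqrt{\bar p_s}\big|^2dy\,dt\\
&\le C\ell^2\eta^2+C\eta^2\int_0^2\mathbb E\int\big(\sqrt{p_{t,U}}-\sqrt{\bar p_s}\big)^2dy\,dt.
\end{aligned}$$
The squared Hellinger distance is at most the KL divergence, and $\mathrm{KL}(\bar p_s\|p^*)\le\mathcal K$ by convexity. The triangle inequality through $p^*$ bounds the last integral by $C\mathcal K$. ∎

### C.2 Comparing the Chains

We drop the index $k$ from $M,R,w,U$, and put
$$\mathcal E=\eta\big(\sqrt{d\log(1/\tau)}+\Lambda\big).$$
Every chain with Gaussian noise below is regular, by (F1).

**Step 0: Smoothing.** Start the chains from $N(x_0,\tau^2I)$, and convolve $M$ and $R$ in $x$ with $N(0,\Lambda^2\eta^2I)$. The hypotheses are preserved. By Lemma 5 and (F1), both chains in the theorem move by at most $C\Lambda\eta\sqrt d$. Now $M$ and $R$ are smooth. Differentiating the Gaussian kernel gives
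$$\|DM(x,w)-DM(y,w)\|_{op}\le\frac{\ell}{\Lambda\eta}|x-y|=\frac{\sqrt\tau}{\eta}|x-y|. \tag{4}$$

**Step 1: Making part of the noise Gaussian.** For a law $\pi$ on $[0,2]$, let $\mathcal C(\pi)$ be the chain with increments $M+\beta R$, where $\beta\sim\pi$ is drawn independently in each step. Let
$$\pi_*=\tfrac14\delta_0+\tfrac34\mathrm{Unif}[0,2],$$
which has second moment 1. Let $\Sigma(x,w)=\mathbb E[R(x)R(x)^T\mid w]$.

*Claim.* Suppose that $\pi=\theta\pi'+(1-\theta)\pi''$, that $\pi\ge\theta\pi_*$, and that $\pi'$ has second moment 1. Consider the chain that uses $M+\Sigma(\cdot,w)^{1/2}G$ with probability $\theta$, and otherwise uses $M+\beta R$ with $\beta\sim\pi''$. Its distance from $\mathcal C(\pi)$ is at most $C\mathcal E$.

To prove this, let $X$ be the chain $\mathcal C(\pi)$. Condition on $w$ and put $F=\mathrm{id}+M(\cdot,w)$. Apply Lemma 8 to the point $F(X_k)$, the noise $S=R(F^{-1}(\cdot),w,U)$ and $\beta\sim\pi'$, with $p^*$ the unconditional density of $X_{k+1}$. The construction is measurable in $w$, because $w$ can be included in (F3) as a constant coordinate.

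We have $I_k=\mathbb E\,\mathrm{KL}(p_{\beta,U}\|p^*)$, where the average is over $w$, $U$ and $\beta\sim\pi$. Since $\pi$ dominates both $\theta\pi'$ and $\theta\pi_*$, it follows that $\theta\,\mathbb E_w\mathcal K\le CI_k$.

Use the representation from Lemma 8 whenever $\beta$ is drawn from the component $\pi'$. The resulting chain has the same law as $X_k$ at each time $k$. It differs from the chain in the claim by conditionally centered errors with $\mathbb E|e_k|^2\le C\eta^2(I_k+\ell^2)$. Lemmas 5 and 6 prove the claim.

**Step 2: Introducing a random multiplier.** Let $\pi_\theta=(1-\theta)\delta_1+\theta\pi_*$. For $\theta\le1/2$, the measures $\pi_\theta-\theta\delta_1$ and $\pi_{2\theta}-\theta\pi_*$ are equal and nonnegative. By Step 1, $\mathcal C(\pi_\theta)$ and $\mathcal C(\pi_{2\theta})$ are within $C\mathcal E$ of a common chain.

For $\theta\le\tau$, Lemma 5 shows that $\mathcal C(\pi_\theta)$ is within $C\eta$ of the original chain $\mathcal C(\delta_1)$. Start from a power of two in $(\tau/2,\tau]$ and double until $\theta=1$. The original chain is therefore within $C\mathcal E\log(1/\tau)$ of $\mathcal C(\pi_*)$.

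The point of this step is that $\beta\sim\pi_*$ satisfies an integration by parts formula. With $\chi=(2-\beta)1_{\beta>0}$, every $C^1$ function $\psi$ satisfies
$$\mathbb E[\psi(\beta)-\psi(0)]=\mathbb E[\chi\,\psi'(\beta)]. \tag{5}$$

**Step 3: Decoupling the noise from the main motion.** Let $\beta\sim\pi_*$, and let $w'$ be an independent copy of $w$. We show that $\mathcal C(\pi_*)$ is within $C\Lambda\mathcal E$ of the chain with increments
$$M(x,w')+\beta R(x,w,U). \tag{6}$$

*An interpolating chain.* Put $\bar M=\mathbb E_wM$ and $\tilde M=M-\bar M$. Using (5), define
$$\mu(x)=\mathbb E\,\tilde M(x+\beta R(x),w)=\mathbb E\big[\chi\,D\tilde M(x+\beta R(x),w)\,R(x)\big]. \tag{7}$$
Then $|\mu|\le C\ell\eta$. Differentiate the first expression, and use $\mathbb ED\tilde M(x,w)=0$ together with (4). This gives $\|D\mu\|_{op}\le C(\sqrt\tau+\ell^2)\le C\sqrt\tau$.

For $\theta\in[0,1]$, define a step from $x$ by
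$$x^-=(\mathrm{id}+\theta\mu)^{-1}(x),\qquad x^+=x^-+\beta R(x^-,w,U),\qquad x\mapsto x^++M(x^+,\hat w).$$
Here an independent coin sets $\hat w=w$ with probability $\theta$, and $\hat w=w'$ otherwise.

This step is regular, uniformly in $\theta$, for the following reasons.

* The shift by $-\theta\mu(x^-)$ cancels the mean of $\tilde M(x^+,\hat w)$. So the mean increment is $\mathbb E\bar M(x^+)$, which is bounded by $C\tau$ and is $C\tau$-Lipschitz.
* The increment is within $C\ell\eta\le C\sqrt\tau$ of $M(x,\hat w)+\beta R(x)$.
* By (4), its Jacobian is within $C\sqrt\tau$ of $DM(x^-,\hat w)+\beta DR(x^-)$ in operator norm.

The Jacobian of the increment has norm at most $C\ell\le1/2$, so Lemmas 6 and 7 apply. Moreover, $|\mathbb E\bar M(x^+)-\bar M(x)|\le C\tau\eta$. By Lemma 5, the chains with $\theta=1$ and $\theta=0$ are within $C\Lambda\eta$ of $\mathcal C(\pi_*)$ and of (6), respectively.

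*The derivative in $\theta$.* Fix $\theta\in(0,1)$ and $f\in C_c^\infty$. We use the notation of Lemmas 6 and 7 for the interpolating chain. In step $k$, write $X^\pm$ for the intermediate points and $R=R(X^-,w,U)$. Put
$$g(y,w)=f_{k+1}(y+M(y,w)),\qquad\bar g=\mathbb E_wg.$$
We have $\partial_\theta x^-=-(D_xx^-)\,\mu(x^-)$. Differentiating one step at a time therefore gives $\frac d{d\theta}\mathbb Ef(X_n)=\sum_kT_k$, where
$$\begin{aligned}
T_k&=\mathbb E\big[g(X^+,w)-\bar g(X^+)\big]-\mathbb E\big[V_k\cdot\mu(X^-)\big]\\
&=\mathbb E\big[\chi R\cdot\big(\nabla g(X^+,w)-\nabla\bar g(X^+)\big)\big]-\mathbb E\big[V_k\cdot D\tilde M(X^+,w)\,\chi R\big].
\end{aligned} \tag{8}$$
The second line uses (5), (7) and the independence of $X^-$ and $w$.

*The information estimate.* Let $\varrho=\mathbb E[\chi R\mid X^+,w]$. Replacing $R$ by $R(X^+,w,U)$ changes $\varrho$ by at most $C\ell\eta$. For fixed $(y,w)$, the variable $\chi R(y,w,U)$ is bounded by $2\eta$ and is centered under the prior law of $(\beta,U)$.

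Given $w$, $w'$ and the coin, $X_{k+1}$ is an injective function of $X^+$. Hence $I((\beta,U);X^+\mid w)\le I_k$. Pinsker's inequality now gives
$$\|\varrho\|_2\le C\eta\big(\sqrt{I_k}+\ell\big). \tag{9}$$

*The gradient estimate.* Put $\Gamma_k=\sqrt{J_k/(\theta(1-\theta))}+\ell\|V_k\|_2$. We have
$$\nabla g(X^+,\hat w)=(I+DM(X^+,\hat w))^TV_{k+1}.$$
Condition on each outcome of the coin, and use Jensen's inequality in $w'$. This gives
$$\|\nabla g(X^+,w)-V_k\|_2+\|\nabla\bar g(X^+)-V_k\|_2\le C\Gamma_k. \tag{10}$$

*Combining the estimates.* In the first term of (8), we may replace $\chi R$ by $\varrho$. That term is therefore at most $C\|\varrho\|_2\Gamma_k$.

In the second term, replacing $V_k$ by $\nabla\bar g(X^+)$ costs at most $C\ell\eta\Gamma_k$. We may then replace $\chi R$ by $\varrho$, which leaves at most $C\ell\|\varrho\|_2(\|V_k\|_2+\Gamma_k)\le C\|\varrho\|_2\Gamma_k$.

By (9), $|T_k|\le C\eta(\sqrt{I_k}+\ell)\Gamma_k$. The Cauchy–Schwarz inequality and Lemmas 6 and 7 give
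$$\Big|\frac d{d\theta}\mathbb Ef(X_n)\Big|\le\frac{C\Lambda\mathcal E}{\sqrt{\theta(1-\theta)}}\,\|\nabla f(X_n)\|_2.$$
By (F4), the chains with $\theta=0$ and $\theta=1$ are within $C\Lambda\mathcal E$.

**Step 4: Conclusion.** Apply Step 1 to (6), with $\theta=1$ and $\pi=\pi'=\pi_*$. Here $w'$ plays the role of $w$, and $(w,U)$ plays the role of $U$. The conditional covariance is now $\Sigma_k(x)$. So (6) is within $C\mathcal E$ of the Gaussian chain in the theorem. The total distance is at most
$$C\Lambda\eta\sqrt d+C\mathcal E\big(\Lambda+\log(1/\tau)\big)\le C\Lambda^2\eta\sqrt d\log^{3/2}(1/\tau).\qquad∎$$

## Appendix D: Discretization Error in One Window

Put
$$a=\lceil h^{-2/q}\rceil,\qquad L=a^2,\qquad\tau=Lh,$$
and assume $m\tau\le1/2$. A *slot* is a time interval of length $h$. In it we run either one step of Algorithm 1 of size $h$, or two steps of size $h/2$. A *window* consists of $L'\le L$ consecutive slots. It is *full* if $L'=L$.

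Within a window, measure time in units of $h$. Step $j$ starts at time $t_j$ and has length $r_j\in\{1,\frac12\}$. We generate its Gaussian from a Brownian motion $B$, as $\xi_j=(B_{t_j+r_j}-B_{t_j})/\sqrt{r_j}$. Write $\zeta_j=(\zeta_{ji})_i$ for its noise vector.

Suppose that vectors $b_{ji}$ and matrices $\sigma_{ji}$ are determined by the steps before $j$. Lemma 1 then gives
$$\Big[\sum_{j,i}\big(r_jh\lambda_i\,b_{ji}+\sqrt{r_jh\lambda_i}\,\sigma_{ji}\zeta_{ji}\big)\Big]_\tau^2\le C\max_j\sum_i\lambda_i\,\mathbb E\big(|b_{ji}|^2+|\sigma_{ji}|^2\big). \tag{11}$$

For a starting point $x$, put
$$y_{ji}=B_{t_j}+\sqrt{r_j}\,z_i,\qquad x_{ji}=x+\sqrt h\,\sigma(x)y_{ji},\qquad g_x(y)=\frac{\sigma(x+\sqrt h\,\sigma(x)y)-\sigma(x)}{\sqrt h},$$
$$A(x)=\sum_{j,i}r_jh\lambda_i\,b(x_{ji}),\qquad Z(x)=\sum_{j,i}\sqrt{r_j\lambda_i}\;g_x(y_{ji})\,\zeta_{ji}.$$
We have $|g_x(y)|\le|y|$ and $\sum_i\lambda_i\mathbb E|y_{ji}|^2\le mL$. Together with Lemma 1, this gives
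$$\mathbb EZ=0,\qquad\|Z\|_2\le\sqrt m\,L,\qquad\|Z\|_4\lesssim L^{3/2},\qquad\|A(x)-L'h\,b(x)\|_2\le\sqrt m\,\tau^{3/2}. \tag{12}$$

**Lemma 9.** *Let $\Delta(x)$ be the displacement of the algorithm over a window started at $x$. Put*
$$\tilde\Delta(x)=\sqrt h\,\sigma(x)B_{L'}+\mathbb EA(x)+hZ(x).$$
*Each of these three terms is regular, and $[\Delta(x)-\tilde\Delta(x)]_\tau\le C\sqrt m\,\tau$.*

*Proof.* The map $x\mapsto x_{ji}$ is $(1+\sqrt h|y_{ji}|)$-Lipschitz. Regularity follows from (2), (11) and $m\tau\le1$.

Let $Y_j$ be the state before step $j$, and let $Y_{ji}=Y_j+\sqrt{r_jh}\,\sigma(Y_j)z_i$ be the query points of that step. Then $\|Y_j-x\|_2\le C\sqrt\tau$ and $\sum_i\lambda_i\mathbb E|Y_{ji}-x|^2\le Cm\tau$. Since $\sum_i\sqrt{\lambda_i}\zeta_{ji}=\xi_j$, it follows that
$$\|Y_j-x-\sqrt h\,\sigma(x)B_{t_j}\|_2\le C\sqrt m\,\tau.$$
Hence $\sum_i\lambda_i\mathbb E|Y_{ji}-x_{ji}|^2\le Cm\tau^2$.

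Replacing every $Y_{ji}$ by $x_{ji}$ turns $\Delta$ into $\tilde\Delta+A-\mathbb EA$. By (11), this costs $C\sqrt m\,\tau$. By (12), $[A-\mathbb EA]_\tau\le\sqrt m\,\tau$. ∎

**Lemma 10.** *Let $t\ge1$ and $0<r\le1$. Let $F(s,y)$ be continuous, with values in a finite-dimensional normed space, and polynomial of degree at most $q$ in $s$. Suppose $\|F(s,y)\|\le D(1+|y|/\sqrt t)^q$ for $s\in[0,1]$. Then $\phi(s,z)=\mathbb EF(s,B_t+\sqrt r\,z)$ satisfies*
$$\Big\|\sum_i\lambda_i\phi(s_i,z_i)-\int\phi\,d\nu\Big\|\lesssim D\,t^{-(q+2)/2}.$$

*Proof.* Differentiating the Gaussian density gives, for $\theta\in[0,1]$,
$$\big\|\partial_\theta^{\,q+2}\phi(s,\theta z)\big\|\lesssim D\,t^{-(q+2)/2}\,|z|^{q+2}(1+|z|)^q.$$
The Taylor polynomial of $\phi$ of degree $q+1$ in $z$ has total degree at most $2q+1$, so the quadrature is exact on it. The remainder has norm $\lesssim Dt^{-(q+2)/2}(1+|z|^2)^{q+1}$. The quadrature is also exact on $(1+|z|^2)^{q+1}$, whose integral is $\lesssim1$. ∎

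**Lemma 11.** *Consider two full windows that differ only in whether the slot $[a,a+1]$ is halved. Build them from the same $B$, and use the same $\zeta_j$ outside that slot. Then, for every $x$,*
$$|\mathbb EA-\mathbb EA'|\lesssim h^2,\qquad\|\mathbb EZZ^T-\mathbb EZ'Z'^T\|_*\lesssim h,\qquad\big\|\mathbb E[Z-Z'\mid B_L]\big\|_2\lesssim h.$$

*Proof.* The terms outside the slot are identical in the two windows. Consider a step $[t,t+r]$ inside the slot, and write $y_i=B_t+\sqrt r\,z_i$. Note that $t^{-q/2}\le a^{-q/2}\le h$. We compare the contribution of this step with an integral over $[t,t+r]$. In both windows, these integrals add up to the same integral over $[a,a+1]$.

*Drift.* Apply Lemma 10 to $F(y)=b(x+\sqrt h\sigma(x)y)$, with $D=1$. The contribution to $\mathbb EA$ equals $h\int_t^{t+r}\mathbb EF(B_u)\,du$, up to an error $\lesssim h^2$.

*Covariance.* The contributions of different steps to $Z$ are uncorrelated. By Lemma 1, this step contributes $r\sum_i\lambda_i\mathbb E(g_xg_x^T)(y_i)$ to $\mathbb EZZ^T$. Apply Lemma 10 in the nuclear norm, with $D=t$. The contribution equals $\int_t^{t+r}\mathbb E(g_xg_x^T)(B_u)\,du$, up to an error $\lesssim h$.

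*Conditional mean, low degrees.* Expand in the basis $L^{-|\alpha|/2}H_\alpha(L,B_L)$. The coefficient of $\alpha=0$ vanishes. Let $1\le|\alpha|\le q$. By the generating function, $(s,z)\mapsto H_\alpha(t+rs,B_t+\sqrt rz)$ is a combination of the $H_\gamma(s,z)$ with $|\gamma|\le q$. By the martingale property and Lemma 1, the step contributes
$$r\sum_i\lambda_i\,\mathbb E\big[g_x(y_i)\nabla H_\alpha(t+rs_i,y_i)\big]$$
to $\mathbb E[Z\,H_\alpha(L,B_L)]$.

Apply Lemma 10 to $F(s,y)=g_x(y)\nabla H_\alpha(t+rs,y)$, with $D=C_qt^{|\alpha|/2}$. The contribution equals $\int_t^{t+r}\mathbb E[g_x(B_u)\nabla H_\alpha(u,B_u)]\,du$, up to an error $\lesssim L^{|\alpha|/2}h$. So each of these coefficients of $Z-Z'$ is $\lesssim h$. There are at most $(m+1)^q$ of them.

*Conditional mean, high degrees.* The difference $Z-Z'$ is determined by time $a+1$. In its coefficients, we may therefore replace $H_\alpha(L,B_L)$ by $H_\alpha(a+1,B_{a+1})$. By Bessel's inequality at time $a+1$, the squared coefficients with $|\alpha|>q$ sum to at most
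$$\Big(\frac{a+1}L\Big)^{q+1}\|Z-Z'\|_2^2\le(2/a)^{q+1}\cdot Cma\lesssim h^2.\qquad∎$$

## Appendix E: Proof of Theorem 3

Write $Y^h$ for the output with step size $h$. Both $Y^h$ and $X_1$ are within 2 of $x_0$ in $L^2$. We may therefore assume $h\le(C_qm^{Cq})^{-1}$, for suitably large constants. We will show that
$$W_2(Y^h,Y^{h/2})\lesssim\sqrt d\,h^{1-36/q}. \tag{13}$$

This suffices. Apply (11) to a single step, with $h$ in place of $\tau$. A step of Algorithm 1 then differs from the Euler step with the same $\xi$ by at most $C\sqrt{mh}$ in $[\cdot]_h$. By Lemma 5, $Y^h\to X_1$ in $W_2$. Summing (13) over $h,h/2,h/4,\dots$ proves the theorem.

**Passes.** Start with one step in every slot, and make $L$ passes. Pass $i$ halves the steps in the slots whose index is $i$ modulo $L$. Fix a pass. Cut $[0,1]$ into windows so that the affected slot is $[a,a+1]$ in each full window. At most two windows are not full. Treating each window as one increment, we obtain two chains, one before and one after the pass.

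**Truncation.** Put $T=L\|\zeta\|_{q+1}$, so that $\sqrt m\le T\lesssim L$. In a window, let $E$ be the event that $|\zeta_j|\le T$ for all $j$. Markov's inequality gives $\mathbb P(E^c)\le2L^{-q}\le2h^4$. By (12) and Hölder's inequality,
$$\|hZ1_{E^c}\|_2\lesssim\tau^2. \tag{14}$$
On $E$, we have $|\xi_j|\le T$. Hence $|B_{L'}|\le2LT$ and $\sum_i\lambda_i|y_{ji}|^2\le(3LT)^2$.

Let $w=B_{L'}$. Let $U$ consist of the Brownian bridge of $B$ and the auxiliary Gaussians of the window, so that $U$ is independent of $w$. Define
$$M(x,w)=\sqrt h\,\sigma(x)\,w\,1_{|w|\le2LT}+\mathbb EA(x)+h\,\mathbb E[Z(x)1_E\mid w],$$
$$R(x,w,U)=h\big(Z(x)1_E-\mathbb E[Z(x)1_E\mid w]\big).$$
Truncating $w$ causes a centered error of $L^2$ norm $\lesssim h\sqrt\tau$. Together with Lemma 9 and (14), this gives
$$[\Delta-M-R]_\tau\lesssim\tau. \tag{15}$$

**Hypotheses of Theorem 2.** For a centered $V$, we have $|\mathbb E[V1_E]|\le\|V\|_2\,\mathbb P(E^c)^{1/2}$, so $[V1_E]_\tau\le2[V]_\tau$. Conditional expectation does not increase $[\cdot]_\tau$. Hence $M$ and $R$ are regular with an absolute constant, by Lemma 9. Also $\mathbb E[R\mid w]=0$.

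On $E$, the Cauchy–Schwarz inequality gives $|hZ|\le6hL^2T^2$. It also shows that $hZ$ is Lipschitz in $x$ with constant $2\sqrt hLT(2+3\sqrt hLT)$. Provided $3\sqrt hLT\le1$, we can therefore take
$$\eta=12hL^2T^2\lesssim L^4h,\qquad\Lambda=C\sqrt L\,T\lesssim L^{3/2}.$$
We have $\tau\le\eta$. Each of $m\tau$, $hL^2T^2$, $\Lambda\eta$ and $\Lambda^4\tau$ is $\lesssim L^7h\lesssim\sqrt h$. So all the smallness conditions hold in our range of $h$.

By (15), Lemma 5 and Theorem 2, the distance from each of the two chains to its Gaussian version is
$$\lesssim L^7h\sqrt d\,\log^{3/2}(1/h)\lesssim L^8h\sqrt d.$$

**The two Gaussian versions.** Couple them with the same $w$ and $G$. In a full window, Lemma 11 and (14) give $\|M-M'\|_2\lesssim\tau^2$.

For the covariances, let $\bar Z=\mathbb E[Z\mid w]$ and
$$\Sigma_0=h^2\big(\mathbb EZZ^T-\mathbb E\bar Z\bar Z^T\big).$$
By (F1) and (14), $|\Sigma^{1/2}-\Sigma_0^{1/2}|\lesssim\tau^2$. By Lemma 11 and (12), $\|\Sigma_0-\Sigma_0'\|_*\lesssim h^3L\le\tau^3$. Then (F2) gives $|\Sigma^{1/2}-\Sigma'^{1/2}|\lesssim\tau^{3/2}$. So in a full window, the two increments differ by $\lesssim\tau$ in $[\cdot]_\tau$.

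In the other windows, of which there are at most two, (12) and (14) bound the difference by $\lesssim\sqrt\tau$ in $[\cdot]_\tau$. By Lemma 5, the two Gaussian versions are at distance $\lesssim\tau$.

Each pass therefore costs $\lesssim L^8h\sqrt d$. There are $L\le4h^{-4/q}$ passes, which proves (13). ∎

## Appendix F: Proof of Theorem 4

**The instance.** Let $r\in(0,1]$, to be chosen below, and put $k=\min(\lfloor(d-3)/2\rfloor,\lfloor r^{-2}\rfloor)$. Write the state as $(y,z)\in\mathbb R^3\times\mathbb R^{k\times2}$, and keep any remaining coordinates constant.

Tile $\mathbb R^3$ by half-open cubes of side $r$. Let $\varphi(y)$ be the distance from $y$ to the union of their faces. Independently for each cube, assign each label $l\in\{1,\dots,k\}$ with probability $r^2$, and otherwise leave the cube blank. Draw $\theta\in\{1,2\}^k$ uniformly. Starting from zero, let
$$dy=\tfrac12\,d(B^1,B^2,B^3),\qquad dz=\varphi(y)\,e_{l,\theta_l}\,dB^1.$$
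Here $l$ is the label of the cube containing $y$, and $dz=0$ in blank cubes.

We have $\varphi\le1/2$, and $\varphi(y)+\varphi(y')\le|y-y'|$ for points in different cubes. So (2) holds.

We use the $\sqrt{2k}$-Lipschitz test function
$$f_\theta(y,z)=\sum_{l\le k}\Big(\min(|z_{l,\theta_l}|,r^2)-\min(|z_{l,3-\theta_l}|,r^2)\Big).$$
All expectations below include the random instance.

**The true solution.** For a cube $\mathcal Q$, let $T_{\mathcal Q}=\int_0^1\varphi(y_s)^2\,1_{y_s\in\mathcal Q}\,ds$. Then $\sum_{\mathcal Q}T_{\mathcal Q}\le r^2$. For $s\ge1/2$, the density of $y_s$ is bounded below on $[0,1]^3$, so $\mathbb E\sum_{\mathcal Q}T_{\mathcal Q}\ge cr^2$. Also,
$$\mathbb E\sum_{\mathcal Q}T_{\mathcal Q}^2\le r^4\int_0^1\!\!\int_0^1\mathbb P\big(|y_s-y_t|\le\sqrt3\,r\big)\,ds\,dt\le Cr^4\int_0^1\min(1,r^3u^{-3/2})\,du\le Cr^6.$$

The quadratic variation $V$ of $z_{l,\theta_l}$ is the sum of $T_{\mathcal Q}$ over the cubes with label $l$. The labels are independent of the path $y$. Hence $\mathbb EV\ge cr^4$ and $\mathbb EV^2\le Cr^8$.

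By the Itô isometry and the Burkholder–Davis–Gundy inequality, $z_{l,\theta_l}(1)$ has second moment at least $cr^4$ and fourth moment at most $Cr^8$. The Paley–Zygmund inequality gives
$$\mathbb E\min(|z_{l,\theta_l}(1)|,r^2)\ge c_0r^2$$
for an absolute $c_0\in(0,1]$. Since $z_{l,3-\theta_l}\equiv0$, we get $\mathbb Ef_\theta(X_1)\ge c_0kr^2$.

**The algorithm.** Strengthen the oracle so that a query reveals the label $l$ of its cube, together with $\theta_l$. Given the transcript, a new cube is nonblank with probability $kr^2$. So at most $nkr^2$ labels are revealed in expectation.

Each revealed label contributes at most $r^2$ to $f_\theta(Y)$. If $l$ is not revealed, then $\theta_l$ is uniform given the transcript and the algorithm's randomness. In that case the $l$-th term of $f_\theta(Y)$ has conditional mean zero. Hence $\mathbb Ef_\theta(Y)\le nkr^4$.

Choose $r^2=c_0/(2n)$. Then $\mathbb E[f_\theta(X_1)-f_\theta(Y)]\ge c_0kr^2/2$, so some instance has a gap at least this large. For that instance,
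$$W_1(Y,X_1)\ge\frac{c_0kr^2}{2\sqrt{2k}}\ge\frac{c\sqrt{\min(d,n)}}{n}.\qquad∎$$
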